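\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathbb{C}\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Vml}{V_{\mathrm{ML}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Exact minimax bounds for non-regular DoA estimation in $K$-distributed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study direction of arrival estimation in $K$-distributed noise with shape parameter $\nu\le1$, where the Fisher information is infinite and the Cram\'er-Rao bound is zero. For one source, Abramovich, Besson and Johnson bracketed the mean-square error of approximate maximum likelihood, heuristically and within a factor equal to the number $T$ of snapshots. We determine the local asymptotic minimax mean-square error, with its exact constant, for several sources with unknown deterministic waveforms. Its order is $T^{-1/\nu}$ for $\nu<1$ and $1/(T\log T)$ for $\nu=1$. It is attained by an estimator that needs neither the texture law, nor the noise covariance, nor any secondary data. Maximum likelihood has the optimal rate, but a strictly larger constant when $\nu<1$. For one source, the minimax constant lies between two closed-form expressions that differ by less than $0.8\%$ with $16$ sensors. For one source in general elliptical noise, we show that the known sufficient condition for infinite information already gives an error $o(1/T)$.
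\end{abstract}

\section{Problem statement}
The Cram\'er-Rao bound (CRB) is the customary yardstick for direction of arrival (DoA) estimators \cite{VT}. It says nothing when the Fisher information matrix (FIM) is infinite, and this happens for a standard model of impulsive noise. Consider $P$ sources, $M$ sensors and $T$ primary snapshots
\begin{equation}\label{model}
x_t=A(\phi)s_t+\sqrt{\tau_t}\,n_t,\qquad A(\phi)=[a(\phi_1)\ \cdots\ a(\phi_P)].
\end{equation}
The waveforms $s_t\in\CC^P$ are deterministic and unknown. The sequences $\tau_t>0$ and $n_t$ are i.i.d.\ and mutually independent. The noise is compound-Gaussian if $n_t\sim\CN(0,R)$, with $R$ positive definite. It is $K$-distributed if, moreover, the texture $\tau_t$ has the Gamma law $\mathcal G(\nu,\beta)$ of shape $\nu$ and scale $\beta$. General elliptical noise is obtained when $R^{-1/2}n_t$ is uniform on the unit sphere, and $\tau_t$ is then the modular variate $Q$. One may also have $T_s$ independent secondary snapshots of the noise alone.

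Abramovich, Besson and Johnson \cite{ABJ} proved that the FIM for $\phi$ is infinite whenever $\E Q^{-1}=\infty$, and that in $K$-distributed noise it is infinite exactly when $\nu\le1$. They also introduced an approximate maximum likelihood (AML) estimator for one source. By examining the snapshot of smallest texture, they argued that for $\nu<1$ its mean-square error (MSE) satisfies
\begin{equation}\label{old}
U_T/T\le \mathrm{MSE}\le U_T,\qquad
U_T=\mathrm{CRB}_G\,\beta\,\Gamma(1+\nu)^{1/\nu}\Gamma(1+1/\nu)\,T^{1-1/\nu},
\end{equation}
where $\mathrm{CRB}_G\asymp1/T$ is the Gaussian bound. The rate $T^{-1/\nu}$ is thus their prediction. However, the argument is heuristic, the two sides of \eqref{old} differ by a factor $T$, and neither side limits what other estimators can do.

Later work on arrays has provided likelihood algorithms and Cram\'er-Rao type bounds for compound-Gaussian noise, possibly mixed with Gaussian noise \cite{BAJ,ZEP,Gong}. The closest rigorous results concern a scalar location parameter. For a known density with a pole, Ibragimov and Has'minskii obtained the limit law of Bayes estimators \cite{IH76}, \cite[Ch.~6]{IH}, and Dachian \cite{Dachian} treated Poisson observations. Maximum likelihood (ML) is undefined in those problems, but a leave-one-out version nearly reaches the optimal rate \cite{PW}. When the density is unknown, recent estimators adapt to the best order of magnitude of the error, in some cases up to logarithmic factors \cite{HSS,WG}. These results do not cover \eqref{model}, where the pole is multivariate, every snapshot brings new nuisance parameters, and an error on $R$ biases the likelihood.

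We replace \eqref{old} by an asymptotic equality, and we find the smallest MSE that any estimator can achieve, for all $0<\nu\le1$ and several sources. This optimum is attainable from the primary data alone, whereas ML misses it when $\nu<1$, even with $R$ known. The general plan, which is to prove tail bounds and weak convergence for a local likelihood process, is that of \cite{IH}. The optimal estimator is of Pitman's type \cite{Pitman}.

Section~\ref{sec:ell} bounds the AML error in elliptical noise. Section~\ref{sec:K} states the main result, Theorem~\ref{main}, and then derives the limiting likelihood, the minimax bounds and the performance of the estimators. Section~\ref{sec:num} compares the result with \eqref{old}, and Section~\ref{sec:end} concludes.

\section{Error bounds in elliptical noise}\label{sec:ell}
The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The parameter set $\Theta$ is a product of $P$ non-degenerate compact intervals, $a$ is smooth, and $d=M-P\ge2$. For all $\phi,\phi'\in\Theta$, the matrix $[A(\phi)\ \dot A(\phi,\phi')]$ has rank $2P$. Here the $k$-th column of $\dot A$ is $(a(\phi_k)-a(\phi_k'))/(\phi_k-\phi_k')$, extended by continuity.
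\item[(A2)] There is a reference sequence $(s^0_t)$ such that the empirical law of $s_1^0,\dots,s_T^0$ has bounded moments of every order and converges weakly to a law $\mu$, under which every coordinate is almost surely (a.s.) non-zero.
\end{itemize}
By the confluent Vandermonde determinant, (A1) holds for a half-wavelength uniform linear array with $M\ge\max(3,2P)$ and disjoint sectors in $(-\pi/2,\pi/2)$. Almost every realization of i.i.d.\ Gaussian waveforms satisfies (A2).

Given a working covariance matrix $W$, let
\[
q_t(\phi)=\min_s\|W^{-1/2}(x_t-A(\phi)s)\|^2,\qquad \ell(\phi)=\sum_{t=1}^T\log q_t(\phi).
\]
The AML estimator $\hat\phi$ of \cite{ABJ} minimizes $\ell$. In this section the noise is either compound-Gaussian, with $W$ in a fixed compact set of positive definite matrices, or elliptical with a density, with $W=R$. The union of the ranges of the $A(\phi)$ has real dimension at most $3P<2M$, so $\ell$ is a.s.\ smooth on $\Theta$.

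The true direction is $\phi_*\in\Theta$. The true waveforms satisfy $\max_t\|s_t-s_t^0\|\le\epsilon_0$, where $\epsilon_0$ is so small that, for large $T$, at least half of them have $\min_k|s_{t,k}|\ge\epsilon_0$. We always take $T$ large. Positive constants $c,C$ may change from line to line, and do not depend on $T$, $\phi_*$, $(s_t)$ or $W$.

Choose a smooth $d\times M$ matrix $N_I(\phi)$ with orthonormal rows and $N_IA=0$, and put $N_W=(N_IWN_I^H)^{-1/2}N_I$. Then $q_t=\|N_Wx_t\|^2=\tau_t\|m_t+\zeta_t\|^2$, where
\begin{equation}\label{mt}
m_t(\phi)=-\tau_t^{-1/2}N_W(\phi)\dot A(\phi,\phi_*)\diag(s_t)(\phi-\phi_*),\qquad \zeta_t(\phi)=N_W(\phi)n_t .
\end{equation}
By (A1), the singular values of $N_W\dot A$ lie in $[c,C]$. The law of $\zeta_t$ is determined by $\Sigma=N_WRN_W^H$, which equals $I$ when $W=R$. Define
\[
g(m,\zeta)=\log\frac{\|m+\zeta\|^2}{\|\zeta\|^2},\qquad \Psi(m,\Sigma)=\E g(m,\zeta).
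\]

\begin{lem}\label{one}
Uniformly in $m\in\CC^d$ and in $\Sigma$ as above:
\begin{itemize}
\item[(a)] $\E\|m+\zeta\|^{-j}\le C_j(1+\|m\|)^{-j}$ for $0<j<2d$.
\item[(b)] $\Psi\ge c\min(1,\|m\|^2)$ and $\|\nabla_m\Psi\|\le C\|m\|$. For Gaussian $\zeta$, also $\|\nabla_\Sigma\Psi\|\le C\|m\|^2$ and $\Psi(m,I)=\|m\|^2/d+O(\|m\|^4)$.
\item[(c)] $\E g^2\le C\|m\|^2$. For some $\lambda_0>0$ and all $0<\lambda\le\lambda_0$, we have $\E e^{-\lambda g}\le1-c\lambda\min(1,\|m\|^2)$.
\end{itemize}
\end{lem}
\begin{proof}
In the elliptical case, the density of $\zeta$ is proportional to $(1-\|\zeta\|^2)^{P-1}$ on the unit ball of $\RR^{2d}$. In both cases it is therefore at most $Ce^{-c\|\zeta\|^2}$, which gives (a).

For Gaussian $\zeta$, the identity $\log(x/y)=\int_0^\infty(e^{-vy}-e^{-vx})\,dv/v$ yields
\[
\Psi(m,\Sigma)=\int_0^\infty\frac{1-\exp\{-v\,m^H(I+v\Sigma)^{-1}m\}}{v\det(I+v\Sigma)}\,dv .
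\]
Restricting to $1\le v\le2$ gives the lower bound in (b), and differentiating or expanding the integrand gives the other claims. In the elliptical case $\Psi$ is radial and vanishes at $0$. Its Hessian is continuous and, by (a), bounded. Its Laplacian is $4(d-1)\E\|m+\zeta\|^{-2}>0$. Hence it increases with $\|m\|$ and is of order $\|m\|^2$ near $0$.

For (c) we use
\begin{equation}\label{loglip}
\big|\log\|z\|-\log\|z'\|\big|\le\|z-z'\|\,(\|z\|^{-1}+\|z'\|^{-1}).
\end{equation}
With (a), this gives $\E|g|^3\le C\|m\|^3$. Let $\bar g=\min(g,1)$. By (a) and H\"older's inequality $\E e^{|\bar g|}\le C$, and $\bar g\to1$ in probability as $\|m\|\to\infty$. Thus $\E\bar g\ge1/2$ when $\|m\|$ exceeds some $m_0$. For $\|m\|\le m_0$, H\"older's inequality gives $\E g^2e^{|g|/3}\le C\|m\|^2$. It remains to apply $e^{-x}\le1-x+x^2e^{|x|}$ to $\lambda\bar g$ in the first range and to $\lambda g$ in the second.
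\end{proof}

We now isolate the bias due to $W\ne R$. Let $b(\phi)$ be the mean of $\log(\|\zeta_t(\phi)\|^2/\|\zeta_t(\phi_*)\|^2)$, and let $e_t(\phi)$ be this variable minus its mean. Then
\begin{equation}\label{split}
\ell(\phi)-\ell(\phi_*)=\ell^\circ(\phi)+Tb(\phi),\qquad \ell^\circ=\sum_t\{g(m_t,\zeta_t)+e_t\},
\end{equation}
and $b=0$ if $W=R$. The growth of $\ell^\circ$ is governed by
\[
H(r)=\E\min(1,r^2/\tau).
\]
This function is non-decreasing and $H(r)/r^2$ is non-increasing. In particular, $H(r)\ge cr^2$ for $r\le\diam\Theta$. With several sources we shall require that
\begin{equation}\label{tail}
G(x):=\Pr[\tau\le x]\sim\kappa x^\nu\quad(x\to0),\qquad \kappa>0,\quad 0<\nu\le1 .
\end{equation}

\begin{prop}\label{shell}
Suppose that $P=1$ or that \eqref{tail} holds. For $0<r\le\diam\Theta$,
\[
\Pr\Big[\inf_{r\le\|\phi-\phi_*\|\le2r}\ell^\circ(\phi)\le cTH(r)\Big]\le Ce^{-cTH(r)} .
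\]
\end{prop}
\begin{proof}
Let $\Theta_r=\{\phi\in\Theta:\|\phi-\phi_*\|_\infty\le2r\}$, a box with sides of order $r$.

\emph{One point.} Take $\phi\in\Theta_r$ with $\|\phi-\phi_*\|\ge r/2$. Half of the snapshots have $\|m_t\|\ge cr/\sqrt{\tau_t}$, so Lemma~\ref{one}(c) gives $\E e^{-\lambda\sum g(m_t,\zeta_t)}\le e^{-c\lambda TH(r)}$. As in that lemma, \eqref{loglip} gives $\E e_t^2e^{|e_t|/3}\le Cr^2$, whence $\E e^{-\lambda\sum e_t}\le e^{C\lambda^2Tr^2}$. Since $r^2\le CH(r)$, the Cauchy-Schwarz inequality shows that, for a small fixed $\lambda$ and some $c_1>0$,
\begin{equation}\label{point}
\E e^{-\lambda\ell^\circ(\phi)/2}\le e^{-c_1TH(r)} .
\end{equation}

\emph{Oscillation.} Put $p=2d-1$, so that $P<p<2d$, and
\[
X_r=1+\Big(r^{-P}\int_{\Theta_r}\|r\nabla\ell^\circ\|^p\Big)^{1/p}.
\]
Morrey's inequality states that, on $\Theta_r$,
\begin{equation}\label{morrey}
|\ell^\circ(\phi)-\ell^\circ(\phi')|\le CX_r\,(\|\phi-\phi'\|/r)^{1-P/p}.
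\end{equation}
With $\varrho_t=r(1+\|s_t\|/\sqrt{\tau_t})$, \eqref{mt} gives
\begin{equation}\label{grad}
\|r\nabla\log q_t\|\le C\varrho_t(1+\|n_t\|)/\|m_t+\zeta_t\| .
\end{equation}
Condition on the $\tau_t$. By Lemma~\ref{one}, the $t$-th term of $r\nabla\ell^\circ$ has $L^p$ norm $O(\varrho_t)$ and mean $r\nabla_\phi\Psi(m_t,\Sigma)=O(\varrho_t^2)$. The Marcinkiewicz-Zygmund inequality, in the form $\|\sum Y_t\|_{L^p}^2\le C_p\sum\|Y_t\|_{L^p}^2$ for independent centered $Y_t$ and $p\ge2$, gives
\[
\E[X_r\mid(\tau_t)]\le C\Big(1+\sum_t\varrho_t^2\Big).
\]
Under \eqref{tail}, $\E[(r^2/\tau)^{\nu/2};\tau\le r^2]\le Cr^{2\nu}\le CH(r)$. Also $\E[r^2/\tau;\tau>r^2]\le H(r)$. Separating these two kinds of terms and using the subadditivity of $x^{\nu/2}$, we get
\begin{equation}\label{Xr}
\E\Big(\sum_t(1+\|s_t\|^2)\frac{r^2}{\tau_t}\Big)^{\nu/2}+\E X_r^{\nu/2}\le C(1+TH(r)).
\end{equation}

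If $P=1$ and the law of $\tau$ is arbitrary, replace $\Theta_r$ by each of the intervals $\Theta\cap\{r/2\le\pm(\phi-\phi_*)\le2r\}$ that meets the shell. There $1+\|m_t\|\ge c\varrho_t$, so the right side of \eqref{grad} is also bounded in $L^p$. We may thus replace $\varrho_t$ by $\min(1,\varrho_t)$, and obtain $\E X_r\le C(1+TH(r))$.

\emph{Conclusion.} Let $Y$ be the integral of $r^{-P}e^{-\lambda\ell^\circ/2}$ over the points covered by \eqref{point}. Suppose that $\ell^\circ\le c_1TH(r)/\lambda$ at a point of the shell. By \eqref{morrey}, $\ell^\circ$ exceeds this level by at most $1$ on a neighborhood of volume at least $cr^PX_r^{-k}$, where $k=Pp/(p-P)$. Hence $YX_r^k\ge ce^{-c_1TH(r)/2}$. So either $Y\ge ce^{-3c_1TH(r)/4}$ or $X_r^k\ge e^{c_1TH(r)/4}$. Markov's inequality bounds both probabilities as required.
\end{proof}

A first consequence strengthens Proposition~1 of \cite{ABJ}. Its hypothesis makes the CRB vanish, and we show that it also makes an explicit estimator faster than $1/T$.

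\begin{prop}\label{general}
Let $P=1$ and $W=R$. For every elliptical noise density,
\[
\E(\hat\phi-\phi_*)^2\le C\int_0^{\diam\Theta}r\,e^{-cTH(r)}\,dr .
\]
If $\E Q^{-1}=\infty$, this is $o(1/T)$, uniformly in $\phi_*$. In compound-Gaussian noise with $\E Q^{-1}<\infty$, no estimator has this property.
\end{prop}
\begin{proof}
We have $\ell^\circ(\hat\phi)\le0$ and $x^2=\frac83\int_0^\infty r\,1\{r\le|x|\le2r\}\,dr$, so Proposition~\ref{shell} gives the inequality. Substitute $r=x/\sqrt T$. On the range of integration $TH(x/\sqrt T)\ge cx^2$, and $TH(x/\sqrt T)\to x^2\E Q^{-1}$. Dominated convergence gives the second claim.

In compound-Gaussian noise, $\E Q^{-1}=\E\tau^{-1}/(M-1)$. If this is finite, two directions $T^{-1/2}$ apart have bounded Kullback-Leibler divergence, even when the textures are observed. Le Cam's two-point bound then gives an MSE of at least $c/T$ at one of them.
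\end{proof}

\section{Application to $K$-distributed noise}\label{sec:K}
\subsection{Data model and main result}
From now on we add one assumption.
\begin{itemize}
\item[(A3)] The noise is compound-Gaussian, \eqref{tail} holds, and all positive moments of $\tau$ are finite.
\end{itemize}
This covers the $K$ distribution with $\nu\le1$, for which $\kappa=\beta^{-\nu}/\Gamma(1+\nu)$. Put
\[
\delta^2=\begin{cases}(\kappa T)^{-1/\nu},&\nu<1,\\ (\kappa T\log T)^{-1},&\nu=1,\end{cases}
\qquad \alpha=d-\nu,\qquad\gamma=\min(2\nu,3/2).
\]
On bounded sets, $H(r)\asymp r^{2\nu}$ if $\nu<1$ and $H(r)\asymp r^2\log(2+1/r)$ if $\nu=1$. Therefore
\begin{equation}\label{scale}
T\delta^2\to0,\qquad TH(\delta)\asymp1,\qquad TH(\delta x)\ge cx^\gamma\quad(1\le x\le C/\delta).
\end{equation}
Fix an interior point $\phi_0$ of $\Theta$, and define
\[
\cU_T(\epsilon)=\big\{(\phi_*,s_1,\dots,s_T):\ \|\phi_*-\phi_0\|\le\epsilon,\ \max_t\|s_t-s_t^0\|\le\epsilon\big\}.
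\]
A \emph{local sequence} is a sequence of true parameters in $\cU_T(\epsilon_T)$, for any $\epsilon_T\to0$. Let $D=N_R(\phi_0)\dot A(\phi_0,\phi_0)$ and $B(s)=D\diag(s)$. For one source,
\[
\|D\|^2=\dot a^HR^{-1}\dot a-|a^HR^{-1}\dot a|^2/(a^HR^{-1}a).
\]

The constants in the theorem are defined through a random field $\Lambda$ on $\RR^P$. For $\nu<1$, let $u_1<u_2<\cdots$ be a Poisson process with $x^\nu$ expected points in $(0,x]$. Attach independent marks $\sigma_i\sim\mu$ and $w_i\sim\CN(0,I_d)$, put $y_i=\sqrt{u_i}\,w_i$, and set
\begin{equation}\label{Lam}
\Lambda(h)=\lim_{L\to\infty}\sum_{u_i\le L}\log\frac{\|y_i-B(\sigma_i)h\|^2}{\|y_i\|^2}\qquad\text{(in probability).}
\end{equation}
For $\nu=1$, set
\begin{equation}\label{Lam1}
\alpha\Lambda(h)=\tfrac12h^TFh-h^T\xi,\quad \xi\sim\mathcal N(0,F),\quad F=\frac{2(d-1)}d\Real\int B^HB\,d\mu .
\end{equation}
In both cases, let
\[
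Z=e^{-\alpha\Lambda},\qquad \tilde h=\frac{\int hZ(h)\,dh}{\int Z(h)\,dh},\qquad\hat h=\arg\min\Lambda,
\]
and define $V=\E\|\tilde h\|^2$ and $\Vml=\E\|\hat h\|^2$. Section~\ref{sec:lim} shows that these quantities are well defined.

\begin{thm}\label{main}
Assume (A1)--(A3). If $\nu<1$, then $0<V<\Vml<\infty$. If $\nu=1$, then $V=\Vml=\Tr F^{-1}$. Moreover:
\begin{itemize}
\item[(i)] Let $\bar\phi$ be any sequence of estimators, possibly using $R$, $G$ and any amount of secondary data. For every $\epsilon>0$,
\[
\liminf_{T\to\infty}\ \sup_{\cU_T(\epsilon)}\ \delta^{-2}\,\E\|\bar\phi-\phi_*\|^2\ge V .
\]
\item[(ii)] The estimator of Section~\ref{sec:none}, which uses only the primary data, $a(\cdot)$ and $\Theta$, has $\mathrm{MSE}\sim V\delta^2$ along every local sequence.
\item[(iii)] With $R$ known, the AML estimator has $\mathrm{MSE}\sim\Vml\delta^2$ along every local sequence. So does the exact ML estimator in $K$-distributed noise.
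\item[(iv)] Let $W$ be the sample covariance of $T_s$ secondary snapshots, with $T_s$ at least a fixed positive power of $T$. If $T_s/(T\delta)^2\to\infty$, the conclusion of (iii) still holds for AML. If $T_s/(T\delta)^2\to0$, then $\|\hat\phi-\phi_*\|/\delta\to\infty$ in probability.
\end{itemize}
\end{thm}

By (i) and (ii), $V\delta^2$ is the local asymptotic minimax MSE. For one source in $K$-distributed noise with $\nu=1$, it equals
\[
\frac{M-1}{M-2}\cdot\frac{\beta}{2\|D\|^2\int|s|^2d\mu}\cdot\frac1{T\log T}.
\]
Closed-form bounds for $\nu<1$ are given in Proposition~\ref{closed}.

\subsection{The limiting likelihood}\label{sec:lim}
Write $\Lambda_T(h)=\ell^\circ(\phi_*+\delta h)$, $u_t=\tau_t/\delta^2$ and $w_t=N_R(\phi_0)n_t\sim\CN(0,I_d)$. By \eqref{Xr}, the sum $S_T=\sum_t(1+\|s_t\|^2)/u_t$ is bounded in probability. Sum Proposition~\ref{shell} over $r=2^j\delta$ and use \eqref{scale}. This gives random radii $\rho_T\ge1$, with all moments bounded, such that
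\begin{equation}\label{grow}
\Lambda_T(h)\ge cTH(\delta\|h\|)\ge c'\|h\|^\gamma\qquad\text{for }\|h\|\ge\rho_T .
\end{equation}

\begin{prop}\label{limit}
Let $W$ be deterministic and tend to $R+A(\phi_0)\Pi A(\phi_0)^H$ for some $\Pi\succeq0$. Along every local sequence, $\Lambda_T$ converges in law, uniformly on compact sets, to a continuous version of $\Lambda$. Furthermore, $\Lambda(h)\ge c\|h\|^\gamma$ outside a ball whose radius has all moments finite.
\end{prop}
\begin{proof}
Tightness follows from $\Lambda_T(0)=0$, \eqref{morrey} and \eqref{Xr}. The bound \eqref{grow} passes to any weak limit by the portmanteau theorem. It remains to identify the finite-dimensional limits.

Fix $h$. The sum $\sum e_t$ has variance $O(T\delta^2)$ and is negligible. Put $\bar m_t=-B(s_t)h/\sqrt{u_t}$. Since $N_W(\phi_*+\delta h)\to N_R(\phi_0)$, we have, uniformly in $t$,
\[
\|m_t-\bar m_t\|\le o(1)\|\bar m_t\|,\qquad\|\zeta_t-w_t\|\le o(1)\|n_t\|,\qquad\Sigma\to I .
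\]
Write $z^\dagger=z/\|z\|^2$. Then $\|z^\dagger-y^\dagger\|=\|z-y\|/(\|z\|\|y\|)$, and
\begin{equation}\label{inv}
\begin{gathered}
g(m,\zeta)=2\int_0^1\Real m^H(\zeta+xm)^\dagger\,dx,\\
\|z^\dagger-y^\dagger\|^2\le\|z-y\|\,(\|z\|^{-1}+\|y\|^{-1})^3 .
\end{gathered}
\end{equation}
Condition on the textures. By Lemma~\ref{one}(b), the difference $g(m_t,\zeta_t)-g(\bar m_t,w_t)$ has mean $o(1)\|\bar m_t\|^2$. By \eqref{inv}, Lemma~\ref{one}(a) and $3<2d$, it has second moment $o(1)\|\bar m_t\|^2(1+\|\bar m_t\|)$. As $\sum\|\bar m_t\|^2=O(S_T)$,
\[
\Lambda_T(h)=\sum_tg(\bar m_t,w_t)+o_P(1).
\]

Let $\nu<1$. Since $TG(\delta^2x)\to x^\nu$, the points $(u_t,s_t,w_t)$ with $u_t\le L$ converge in law to the points $(u_i,\sigma_i,w_i)$ with $u_i\le L$. The sum of the other terms has conditional mean and variance $O(\sum_{u_t>L}\|s_t\|^2/u_t)$. The expectation of this quantity is $O(TH(\delta\sqrt L)/L)=O(L^{\nu-1})$. The same bound holds for the Poisson series. Letting $L\to\infty$ proves both that \eqref{Lam} exists and that it is the limit, jointly for finitely many $h$.

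Let $\nu=1$. Then
\[
T\Pr[u_t\le1]\to0,\qquad T\E[u_t^{-1};u_t>1]\to1,\qquad T\E[u_t^{-2};u_t>1]\to0.
\]
Hence $\sum\|\bar m_t\|^2\to\int\|Bh\|^2d\mu$ and $\max\|\bar m_t\|\to0$ in probability. Given the textures, the linear term $2\Real\bar m_t^Hw_t^\dagger$ is centered, with variance $2\|\bar m_t\|^2/(d(d-1))$ and third absolute moment $O(\|\bar m_t\|^3)$. The remainder of $g(\bar m_t,w_t)$ has mean $\|\bar m_t\|^2/d+O(\|\bar m_t\|^4)$ and, by \eqref{inv}, second moment $O(\|\bar m_t\|^3)$. Lyapunov's theorem and the Cram\'er-Wold device give \eqref{Lam1}.
\end{proof}

For $\nu=1$ we have $\hat h=\tilde h=F^{-1}\xi$, so $V=\Vml=\Tr F^{-1}$. For the rest of this subsection let $\nu<1$. We first show that $Z$ is a likelihood ratio. Let $\mathcal E_L$ be the experiment in which one observes the unordered set $\{(y_i+B(\sigma_i)h,\sigma_i):u_i\le L\}$. This is a finite Poisson process of intensity $f_L(y-B(\sigma)h)\,dy\,\mu(d\sigma)$, where
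\[
f_L(y)=\nu\pi^{-d}\|y\|^{-2\alpha}e^{\chi(\|y\|^2/L)},\qquad\chi(x)=\log\int_x^\infty v^{\alpha-1}e^{-v}dv .
\]
Its likelihood ratio is $Z_L(h)=\prod_{u_i\le L}f_L(y_i-B(\sigma_i)h)/f_L(y_i)$.

\begin{lem}\label{shift}
For each $h$, $Z_L(h)\to Z(h)$ in $L^1$. For every measurable functional $\Phi\ge0$,
\begin{equation}\label{cov}
\E[Z(h)\Phi(Z)]=\E\,\Phi\big(Z(\cdot-h)/Z(-h)\big).
\end{equation}
\end{lem}
\begin{proof}
We have $-1/\chi'(x)=\int_0^\infty(1+v/x)^{\alpha-1}e^{-v}dv$ and $\alpha>1$. Hence $|\chi'|\le1$ and $x|\chi''|\le\alpha-1$. The function $y\mapsto\chi(\|y\|^2/L)$ thus has an odd gradient, bounded by $2\|y\|/L$, and a Hessian $O(1/L)$. Its contribution to $\log Z_L(h)$ consists of a centered linear term of variance $O(L^{\nu-1})$ and a remainder of $L^1$ norm $O(L^{\nu-1})$. So $Z_L(h)\to Z(h)$ in probability.

Identity \eqref{cov} holds for $Z_L$, because both sides are the mean of $\Phi(Z_L)$ under the parameter $h$. In particular, $\E[Z_L(h);Z_L(h)>x]=\Pr[Z_L(-h)<1/x]$. Since $Z(-h)>0$, this gives uniform integrability as $L\to\infty$, and so convergence in $L^1$. Then \eqref{cov} passes to the limit for bounded continuous functions of finitely many coordinates, and extends by a monotone class argument.
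\end{proof}

\begin{prop}\label{strict}
For $\nu<1$, the minimizer $\hat h$ is a.s.\ unique, and $0<V<\Vml<\infty$.
\end{prop}
\begin{proof}
Let $\Lambda'$ be the series \eqref{Lam} without its first term, and let $B=B(\sigma_1)$. Condition on $(\Lambda',\sigma_1,u_1)$, so that $y_1$ has a positive density. The function $\Lambda'$ is continuous and grows at least like $c\|h\|^\gamma$. The matrix $B$ is injective, and $B\RR^P$ is a proper real subspace of $\CC^d$. For $y$ outside this subspace, put
\[
\Lambda_y(h)=\Lambda'(h)+\log\|y-Bh\|^2 .
\]
The value $\min_h\Lambda_y(h)$ is locally Lipschitz in $y$, hence differentiable almost everywhere. At a point of differentiability its gradient equals $2(y-Bh)^\dagger$ for every minimizer $h$. This determines $h$ and proves uniqueness. Proposition~\ref{limit} gives $\Vml<\infty$.

Let $e(Z)$ be $\hat h$ or $\tilde h$. Both are translation equivariant and unchanged when $Z$ is multiplied by a constant. By \eqref{cov},
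\[
\E\frac{\|e-h\|^2Z(h)}{\int Z}=\E\frac{\|e\|^2Z(-h)}{\int Z}.
\]
Integration over $h$ gives $\E\|e\|^2=\E[\int\|e-h\|^2Z(h)\,dh/\int Z]$. Hence $V>0$, and we obtain Pitman's identity
\[
\Vml=V+\E\|\hat h-\tilde h\|^2 .
\]

Suppose that $\hat h=\tilde h$ a.s. For almost every $(\Lambda',B)$, the barycenter of $e^{-\alpha\Lambda_y}$ then minimizes $\Lambda_y$ for almost every $y$. As the barycenter is continuous in $y$, it does so for every $y\notin B\RR^P$. Let $\mathcal K_0=\{h:\Lambda'(h)\le\Lambda'(0)+\log4\}$, a compact set. Choose $h_1$ so large that $\mathcal K_1=\{h:\|B(h-h_1)\|\le\|Bh_1\|/2\}$ is disjoint from $\mathcal K_0$. Take $y=Bh_1+xv$, where $x>0$ and $v$ is a unit vector orthogonal to $B\RR^P$ in $\RR^{2d}$. Every minimizer satisfies
\[
\Lambda'(h)\le\Lambda'(0)+\log\frac{\|Bh_1\|^2+x^2}{\|B(h-h_1)\|^2+x^2}.
\]
It therefore lies in $\mathcal K_0\cup\mathcal K_1$, and in $\mathcal K_0$ for large $x$. For small $x$ it lies in $\mathcal K_1$, because $\Lambda_y(h_1)\to-\infty$ while $\Lambda_y$ stays bounded below on $\mathcal K_0$. This contradicts the continuity of the barycenter in $x$.
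\end{proof}

\subsection{Minimax bounds}
The lower bound comes from randomizing the waveforms slightly. This hides the noise in the signal subspace and leaves a regression problem in dimension $d$. We also use the van Trees inequality \cite{GL}: in a regular model with constant FIM $F_T$, a smooth compactly supported prior with information matrix $F_\pi$ has quadratic Bayes risk at least $\Tr(F_T+F_\pi)^{-1}$.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
The secondary data are independent of the primary data and their law is fixed, so they can be ignored. Let $\phi_*=\phi_0+\delta h$, where $h$ has a prior $\pi$ supported in a ball. Estimates of $h$ may be projected onto that ball. The loss is then bounded, so changing the experiment by $\eta$ in total variation changes the Bayes risk by $O(\eta)$.

\emph{Reduction.} Put $\theta=L\delta^2$ if $\nu<1$, with $L$ fixed, and $\theta=1/\log T$ if $\nu=1$. With $A_0=A(\phi_0)$, let $A^+=(A_0^HR^{-1}A_0)^{-1}A_0^HR^{-1}$. Draw independent $v_t$, uniform on the unit ball of $\CC^P$, and take
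\[
s_t=(A^+A(\phi_*))^{-1}(s_t^0+\theta^{1/4}v_t).
\]
By (A2), $\max_{t\le T}\|s_t^0\|\le T^{o(1)}$, so these parameters lie in $\cU_T(o(1))$. Observing $x_t$ amounts to observing
\begin{align*}
A^+x_t&=s_t^0+\theta^{1/4}v_t+\sqrt{\tau_t}A^+n_t,\\
y_t:=\delta^{-1}N_R(\phi_0)x_t&=B(s_t^0)h+o(1)+\sqrt{u_t}\,w_t .
\end{align*}
The $o(1)$ is uniform, and $w_t$ is independent of $(\tau_t,v_t,A^+n_t)$. By conditioning on these variables, moving the means of the $y_t$ by vectors $\Delta_t$ costs at most $\E\min\{1,(\sum\|\Delta_t\|^2/u_t)^{1/2}\}$ in total variation. Since $\sum1/u_t$ is bounded in probability, the $o(1)$ may be dropped.

Given $\tau_t\le\theta$, the density of $\theta^{-1/4}(A^+x_t-s_t^0)$ at a point $z$ of the unit ball is at least the uniform density times $\Pr[\theta^{1/4}\|A^+n_t\|\le1-\|z\|]$. This minorant does not depend on $\tau_t$, and its integral $p_T$ tends to $1$. We can therefore introduce i.i.d.\ Bernoulli$(p_T)$ variables $\iota_t$, independent of the textures and of the $w_t$, such that $A^+x_t$ is independent of $\tau_t$ given $\iota_t=1$ and $\tau_t\le\theta$. Reveal to the estimator the set
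\[
\cT=\{t:\iota_t=1,\ \tau_t\le\theta\},
\]
with the additional condition $\tau_t>\delta^2$ when $\nu=1$.

Now set the mean of $y_t$ to zero for $t\notin\cT$. The cost is governed by $\sum_{t\notin\cT}\|s_t^0\|^2/u_t$. The terms with $\iota_t=0$ contribute $o_P(1)$, because $p_T\to1$ and the full sum is bounded in probability. Those with $\tau_t>\theta$ have total mean $O(T\delta^2H(\sqrt\theta)/\theta)$, which is $O(L^{\nu-1})$ if $\nu<1$ and $o(1)$ if $\nu=1$. For $\nu=1$, with probability tending to one, no texture is below $\delta^2$. After this change, a sufficient statistic is
\begin{equation}\label{reg}
\cT\quad\text{and}\quad y_t=B(s_t^0)h+\sqrt{u_t}\,w_t,\quad t\in\cT .
\end{equation}

\emph{The case $\nu<1$.} The points $\{s_t^0:t\in\cT\}$ converge in law to a Poisson process of mean measure $L^\nu\mu$. The conditional distribution function of $u_t$ tends to $(u/L)^\nu$, so the density of $\sqrt{u_t}w_t$ converges in $L^1$ to $L^{-\nu}f_L$. Since translation is continuous in $L^1$, the Bayes risk of \eqref{reg} tends to that of $\mathcal E_L$. Letting $L\to\infty$ and using Lemma~\ref{shift}, we see that the left side of (i) is at least
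\[
\mathfrak R(\pi)=\E\min_e\int\|e-h\|^2Z(h)\,\pi(dh).
\]
We finish with the classical minimax argument for equivariant estimators. Let $\pi$ be uniform on a centered ball $\cB$. The minimizer is the barycenter $e_{\cB}$ of $Z$ restricted to $\cB$, and \eqref{cov} gives $\mathfrak R(\pi)=\int\E\|e_{\cB-h}\|^2\pi(dh)$. Let the radius $x$ of $\cB$ tend to infinity, and write $h=xv$ with $\|v\|<1$. Then $\cB-h$ increases to $\RR^P$, so $e_{\cB-h}\to\tilde h$. By Fatou's lemma,
\begin{equation}\label{bayes}
\sup_\pi\mathfrak R(\pi)\ge V .
\end{equation}

\emph{The case $\nu=1$.} Put $\mathcal M_j(x)=\int_{(\delta^2,\theta]}\tau^{-j}e^{-x/\tau}dG(\tau)$. By spherical symmetry, the FIM of \eqref{reg} is
\[
F_T=\frac{2p_T\delta^2}{d}\,\mathcal I_T\sum_{t=1}^T\Real B(s_t^0)^HB(s_t^0),\qquad
\mathcal I_T=\int_0^\infty\frac{x^d\,\mathcal M_{d+1}(x)^2}{\Gamma(d)\,\mathcal M_d(x)}\,dx .
\]
Let $\mathcal X=[\delta^2\log T,\ \theta/\log T]$. We have $G(\tau)\sim\kappa\tau$ uniformly on $(0,\theta]$. Integration by parts then gives $\mathcal M_j(x)\sim\kappa\Gamma(j-1)x^{1-j}$ for $j\ge2$, uniformly on $\mathcal X$. So $\mathcal X$ contributes $(d-1+o(1))\kappa\log T$ to $\mathcal I_T$.

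Since $\mathcal M_{d+1}^2\le\mathcal M_d\mathcal M_{d+2}$, the rest of the integral is at most
\[
\E\big[\|w\|^2\tau^{-1};\ \delta^2<\tau\le\theta,\ \tau\|w\|^2\notin\mathcal X\big].
\]
Given $w$, the texture is confined here to two intervals whose endpoint ratios are at most $\|w\|^{\pm2}\log T$. As $\E[\tau^{-1};x<\tau\le y]\le C(1+\log(y/x))$, this expectation is $O(\log\log T)$. Thus $F_T\to F$. The van Trees inequality bounds the left side of (i) below by $\Tr(F+F_\pi)^{-1}$, and dilating $\pi$ makes $F_\pi$ tend to $0$.
\end{proof}

For one source, $V$ is known almost exactly in closed form. The components of the residuals that are insensitive to $\phi$ indicate the noise level, and this leads to a weighted mean of Graybill-Deal type \cite{GD}.

\begin{prop}\label{closed}
Let $P=1$ and $\nu<1$, so that $\alpha=M-1-\nu$. Put
\[
\Omega=\frac{\Gamma(1+1/\nu)}{\|D\|^2}\left[\frac{\Gamma(M-\frac32)}{\Gamma(M-\frac32-\nu)\,\Gamma(1-\nu)\int|s|^{2\nu}d\mu}\right]^{1/\nu}.
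\]
Then
\begin{equation}\label{sand}
\frac{\alpha+1}{\alpha(2\alpha-1)}\,\Omega\ \le\ V\ \le\ \frac{\Omega}{2\alpha-3},
\end{equation}
where the upper bound requires $\alpha>3/2$. The ratio of the two bounds is $1+3/\{(\alpha+1)(2\alpha-3)\}$.
\end{prop}
\begin{proof}
Project $y_i$ on the real line through $D\sigma_i$, and write
\[
\|y_i-D\sigma_ih\|^2=\|D\sigma_i\|^2\{(z_i-h)^2+\omega_i\}.
\]
The points $u_i'=u_i/\|D\sigma_i\|^2$ form a Poisson process with mean function $k_0x^\nu$, where $k_0=\|D\|^{2\nu}\int|s|^{2\nu}d\mu$. Given $u_i'$, the variables $z_i\sim\mathcal N(0,u_i'/2)$ and $\omega_i\sim\mathcal G(d-\frac12,u_i')$ are independent.

Integrating out $u_i'$ shows that the $\omega_i$ form a Poisson process with mean function $k_1x^\nu$, where $k_1=k_0\Gamma(\alpha-\frac12)/\Gamma(d-\frac12)$. Given this process, the $z_i$ are independent, with Student densities proportional to $(z^2+\omega_i)^{-\alpha}$. Such a density has variance $\omega_i/(2\alpha-3)$ when $\alpha>3/2$, and Fisher information $k_2/\omega_i$, where $k_2=\alpha(2\alpha-1)/(\alpha+1)$. The sum $J=\sum1/\omega_i$ is finite and has Laplace transform $\exp\{-k_1\Gamma(1-\nu)v^\nu\}$. Integration over $v$ gives $\E J^{-1}=\Omega$.

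The terms of \eqref{Lam} equal $-2hz_i/(z_i^2+\omega_i)+O(1/\omega_i)$. The remainders are summable, and the main parts are square summable with independent fair signs. The series may thus be reordered by increasing $\omega_i$. So $Z(h)$ is the limit of the likelihood ratio martingale of the observations $(\omega_i,z_i+h)$. Since $\E Z(h)=1$, it is the likelihood ratio of the whole sequence, and $\mathfrak R(\pi)$ is the Bayes risk of this experiment.

The estimator $J^{-1}\sum(z_i+h)/\omega_i$ has constant risk $\Omega/(2\alpha-3)$. With \eqref{bayes}, this proves the upper bound. By \eqref{cov}, the barycenter of $Z$ has constant risk $V$, so $V\ge\mathfrak R(\pi)$. Apply the van Trees inequality, given $(\omega_i)$, to the first $j$ observations, and let $j\to\infty$ by martingale convergence. This gives $\mathfrak R(\pi)\ge\E(k_2J+F_\pi)^{-1}$. Letting $F_\pi\to0$ proves the lower bound.
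\end{proof}

\subsection{Maximum likelihood and Pitman-type estimation}
For a compact search set $\Theta'\subset\Theta$ and an exponent $\alpha_T\in[1,d]$, consider
\begin{equation}\label{est}
\hat\phi\in\arg\min_{\Theta'}\ell,\qquad
\tilde\phi=\frac{\int_{\Theta'}\phi\,\prod_tq_t(\phi)^{-\alpha_T}\,d\phi}{\int_{\Theta'}\prod_tq_t(\phi)^{-\alpha_T}\,d\phi}.
\end{equation}
Neither depends on the scale of $W$. The target exponent is $\alpha=M-P-\nu$. It corresponds to integrating the waveforms out, whereas maximizing over them gives the exponent $M-\nu$ of \cite{ABJ}.

\begin{lem}\label{plug}
Consider a local sequence and deterministic $W$, $\alpha_T$ and $\Theta'$, where $\Theta'$ contains a ball about $\phi_*$ of radius $1/(2\log T)$. Write
\begin{equation}\label{W}
W=R+A(\phi_*)\Pi A(\phi_*)^H+\Delta,\qquad\eta=T\delta\|\Delta\|,
\end{equation}
with $\Pi\succeq0$ bounded. Suppose that $\Pi=0$ or that $\diam\Theta'\le2/\log T$.
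\begin{itemize}
\item[(a)] If $\|\Delta\|$ is below a small constant, then the $j$-th moments of $\|\hat\phi-\phi_*\|/\delta$ and $\|\tilde\phi-\phi_*\|/\delta$ are at most $C_j(1+\eta)^{C_j}$.
\item[(b)] If $\Delta\to0$, $\eta\to0$ and $\alpha_T\to\alpha$, then $(\hat\phi-\phi_*)/\delta\to\hat h$ and $(\tilde\phi-\phi_*)/\delta\to\tilde h$ in law, with all moments.
\end{itemize}
\end{lem}
\begin{proof}
Let $r=\|\phi-\phi_*\|=\delta\|h\|$. We have $\Sigma=I-N_W(W-R)N_W^H$ and $\|N_W(\phi)A(\phi_*)\|\le Cr$. Since $\E\log\|\zeta\|^2$ is smooth in $\Sigma$,
\begin{equation}\label{bias}
|b(\phi)|\le C(\|\Delta\|r+\|\Pi\|r^2).
\end{equation}
The second term is $o(H(r))$ on $\Theta'$. If $\nu\le1/2$, then $r\le CH(r)$, so the first term is a small multiple of $H(r)$. If $\nu>1/2$, the same holds once $\|h\|\ge1$ and $\|h\|^{\gamma-1}\ge C\eta$, by \eqref{scale}. Hence \eqref{split} and \eqref{grow} give
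\[
\ell(\phi)-\ell(\phi_*)\ge c\|h\|^\gamma\qquad\text{for }\phi\in\Theta',\quad\|h\|\ge\rho':=\rho_T+C(1+\eta)^C .
\]
This proves (a) for $\hat\phi$.

By \eqref{morrey} and \eqref{bias}, $\ell(\phi)-\ell(\phi_*)\le1$ when $\|h\|\le c(X_\delta+\eta)^{-C}$. For $x\ge\rho'$, the region $\|h\|>x$ therefore contributes at most $C(X_\delta+\eta)^Ce^{-cx^\gamma}$ to the mean of $\|h\|$ under the normalized weight in \eqref{est}. It follows that
\[
\|\tilde\phi-\phi_*\|/\delta\le C\rho'+C\log^{1/\gamma}(X_\delta+\eta),
\]
and \eqref{Xr} completes the proof of (a).

In (b), $Tb(\phi_*+\delta h)\to0$ uniformly on compact sets. Along any subsequence on which $\Pi$ converges, Proposition~\ref{limit} applies. The tail bounds above, the uniqueness of $\hat h$ and the continuous mapping theorem give convergence in law. Part (a) gives convergence of moments.
\end{proof}

The limits of the MSE remain valid for random $W$, $\alpha_T$ and $\Theta'$ that are independent of the snapshots entering $\ell$, provided that
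\begin{itemize}
\item[(R)] the hypotheses needed for (a) hold outside an event of probability $o(\delta^2)$, all moments of $\eta$ tend to $0$, and $\Delta\to0$ and $\alpha_T\to\alpha$ in probability.
\end{itemize}
Indeed, outside that event the normalized conditional MSE converges in probability by (b), and it is uniformly integrable by (a). On the event, the error is at most $\diam\Theta$; if $W$ is singular we return any point of $\Theta$.

\subsubsection{Estimation with known $R$}
Apply Lemma~\ref{plug} with $W=R$, $\Theta'=\Theta$ and $\alpha_T=\alpha$. The AML estimator has $\mathrm{MSE}\sim\Vml\delta^2$, and $\tilde\phi$ has $\mathrm{MSE}\sim V\delta^2$.

We turn to exact ML in $K$-distributed noise. The density generator is proportional to
\[
\int_0^\infty\tau^{\nu-M-1}e^{-q/\tau-\tau/\beta}d\tau\ \propto\ q^{\nu-M}e^{-\psi(q)},\qquad\psi(q)=-\log\E e^{-qY},
\]
where $1/Y\sim\mathcal G(M-\nu,\beta)$. So ML minimizes $(M-\nu)\ell+\ell_1$, with $\ell_1(\phi)=\sum_t\psi(q_t(\phi))$.

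We have $0\le\psi'\le\E Y<\infty$ and $|\psi''(q)|\le\E[Y^2e^{-qY}]/\E e^{-qY}$. This last ratio decreases with $q$ and is at most $C/q$ for $q\le1$. The first two derivatives of $\psi(q_t(\phi))$ in $\phi$ are therefore $O((1+\|x_t\|)^4)$. By the Marcinkiewicz-Zygmund inequality and the Sobolev embedding,
\[
\Xi=T^{-1/2}\sup_\Theta\|\nabla(\ell_1-\E\ell_1)\|
\]
has all moments bounded. The function $\E\ell_1$ has Hessian $O(T)$. It is minimal at $\phi_*$, because a non-central chi-square variable is stochastically larger than a central one. With $r=\|\phi-\phi_*\|=\delta\|h\|$, we obtain
\[
-\Xi\sqrt T\,r\le\ell_1(\phi)-\ell_1(\phi_*)\le\Xi\sqrt T\,r+CTr^2 .
\]
Both bounds tend to $0$ in probability on compact sets of $h$. Moreover $\sqrt T\,r\le C\sqrt{TH(r)}$, so by \eqref{grow} the ML estimate satisfies $\|h\|\le\rho_T+C\Xi^{2/\gamma}$. It thus has the same limit law and limiting moments as AML. This proves Theorem~\ref{main}(iii).

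\subsubsection{Estimation with secondary data}
Divide the secondary sample covariance by $\E\tau$, which does not affect the estimators. It then has the form \eqref{W}, with $\Pi=0$ and $\Delta=O(T_s^{-1/2})$ in every $L^j$. If $T_s/(T\delta)^2\to\infty$, condition (R) follows from Markov's inequality. This proves the first part of (iv).

For the converse, note that the differential of $\E\log\|\zeta\|^2$ at $\Sigma=I$ is $d^{-1}\Tr$. Writing $\partial_1$ for the derivative in the first angle, we get
\[
\partial_1b(\phi_*)=-d^{-1}\Tr\{\Delta\,\partial_1(N_R^HN_R)(\phi_*)\}+O(\|\Delta\|^2).
\]
The Hermitian matrix $\partial_1(N_R^HN_R)$ is not zero, since it maps $a(\phi_1)$ to $-N_R^HN_R\dot a(\phi_1)\ne0$. By the central limit theorem, $\sqrt{T_s}\,\partial_1b(\phi_*)$ has a non-degenerate normal limit. If $T_s/(T\delta)^2\to0$, then $T\delta\|\nabla b(\phi_*)\|\to\infty$ in probability. On any ball $\|h\|\le x+1$, \eqref{split}, \eqref{morrey} and \eqref{Xr} give
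\[
\ell(\phi_*+\delta h)-\ell(\phi_*)=T\delta\,\nabla b(\phi_*)^Th+O_P(1)
\]
uniformly. With probability tending to one, no global minimizer then lies in $\|h\|\le x$. This completes the proof of (iv).

The threshold $(T\delta)^2$ is of order $T^{2-1/\nu}$ for $\nu<1$, and $T/\log T$ for $\nu=1$. It stays bounded when $\nu\le1/2$. This agrees with the simulations of \cite{ABJ}, in which adaptive whitening costs little for small $\nu$.

\subsubsection{Estimation without secondary data}\label{sec:none}
Lemma~\ref{plug} tolerates a signal term in $W$, just as a minimum power beamformer does in the true look direction \cite{VT}. The primary data can therefore serve for whitening, once the directions are roughly located.

Let $T_1=\lfloor T/\sqrt{\log T}\rfloor$ and $\varepsilon=T_1^{-1/8}$. The estimator is defined in three steps.
\begin{enumerate}
\item On a regular grid of mesh $1/T_1$ in $\Theta$, find a maximizer $\check\phi$ of
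\[
\mathcal C(\phi)=\#\{t\le T_1:\|N_I(\phi)x_t\|\le\varepsilon\},
\]
and set $\check\nu=\min\{1,\ 4\log(T_1/\mathcal C(\check\phi))/\log T_1\}$.
\item Set $W=T_1^{-1}\sum_{t\le T_1}x_tx_t^H$, $\alpha_T=d-\check\nu$ and $\Theta'=\{\phi\in\Theta:\|\phi-\check\phi\|\le1/\log T\}$.
\item Compute $\tilde\phi$ in \eqref{est} from the snapshots $t>T_1$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Since $G(x)\le Cx^\nu$, the density of $\sqrt{\tau_t}N_I(\phi)n_t$ at $z$ is at most $C\E[\tau^{-d}e^{-c\|z\|^2/\tau}]\le C\|z\|^{-2\alpha}$. Integrating over a ball of radius $\varepsilon$ and using (A1), we find
\[
\E\mathcal C(\phi)\le C\varepsilon^{2\nu}\sum_{t\le T_1}\Big(1+\varepsilon^{-1}\|\phi-\phi_*\|\min_k|s_{t,k}|\Big)^{-2\alpha}.
\]
This is always $O(T_1\varepsilon^{2\nu})$. By (A2), it is $o(T_1\varepsilon^{2\nu})$ uniformly for $\|\phi-\phi_*\|\ge1/(2\log T)$. At the grid point nearest to $\phi_*$, the signal part of every residual is below $\varepsilon/2$, so $\E\mathcal C\ge cT_1\varepsilon^{2\nu}$ there.

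By Hoeffding's inequality, $|\mathcal C-\E\mathcal C|\le T_1^{2/3}$ on the whole grid, outside an event of probability at most $CT_1^Pe^{-2T_1^{1/3}}=o(\delta^2)$. As $T_1\varepsilon^{2\nu}=T_1^{1-\nu/4}\ge T_1^{3/4}$, outside this event we have
\[
\|\check\phi-\phi_*\|\le1/(2\log T),\qquad\mathcal C(\check\phi)\asymp T_1^{1-\nu/4},\qquad\check\nu=\nu+O(1/\log T).
\]

Next, $W/\E\tau$ has the form \eqref{W}, with $\Pi=\sum_{t\le T_1}s_ts_t^H/(T_1\E\tau)$ and $\Delta=O(T_1^{-1/2})$ in every $L^j$. Since $T\delta T_1^{-1/2}=O((\log T)^{-1/4})$, condition (R) holds.

Finally, the proof of Lemma~\ref{plug} uses the waveforms only through the weak limit and the moment bounds of their empirical law. These are unchanged when the first $T_1=o(T)$ snapshots are removed, and $\delta$ changes by a factor $1+o(1)$. Hence $\E\|\tilde\phi-\phi_*\|^2\sim V\delta^2$.
\end{proof}

\section{Numerical illustration}\label{sec:num}
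Take one source and $M=16$, as in \cite{ABJ}. Then $\alpha>14$ for every $\nu<1$, so the two sides of \eqref{sand} differ by less than $0.8\%$. With the conditional Gaussian bound $\mathrm{CRB}_G\sim(2T\|D\|^2\int|s|^2d\mu)^{-1}$ in \eqref{old}, evaluation of \eqref{sand} gives the following ranges for the limit of $V\delta^2/U_T$.
\begin{center}
\begin{tabular}{ccc}
\hline
$\nu$&constant-modulus waveform&Gaussian waveform\\
\hline
$0.1$&$[0.532,\,0.537]$&$[0.876,\,0.883]$\\
$0.5$&$[0.334,\,0.337]$&$[0.425,\,0.429]$\\
$0.9$&$[0.087,\,0.089]$&$[0.091,\,0.092]$\\
\hline
\end{tabular}
\end{center}
At $\nu=0.9$, the optimal MSE is more than $10$~dB below $U_T$. For a general waveform, the constant-modulus entries are multiplied by $\int|s|^2d\mu/(\int|s|^{2\nu}d\mu)^{1/\nu}$. This factor is arbitrarily large for signals whose energy arrives in rare bursts. Since $\Vml>V$, the upper bound in \eqref{old} fails for such signals, although its order in $T$ is correct. The lower bound in \eqref{old} is always too small by a factor of order $T$.

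\section{Conclusions}\label{sec:end}
In $K$-distributed noise with $\nu\le1$, the vanishing CRB can be replaced by the attainable bound $V\delta^2$, of order $T^{-1/\nu}$ or $1/(T\log T)$. To first order, knowledge of the covariance matrix, knowledge of the texture law and secondary data bring no gain. Maximum likelihood with known $R$ is efficient at $\nu=1$ and strictly inefficient for $\nu<1$, where an average of the likelihood with exponent $M-P-\nu$ is optimal. These results are asymptotic in $T$. They do not cover two-sensor arrays, more than $M/2$ sources, or the exact constant in the regular case $\nu>1$.

\end{document}
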